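\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\E}{{\mathbf E}}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\dd}{{\mathrm d}}
\newcommand{\dist}{\operatorname{\mathbf{dist}}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\Rm}{{\mathrm R}}
\newcommand{\gb}{\tilde g_\epsilon}
\newcommand{\odd}{\mathrm{odd}}
\newcommand{\OO}{{\mathcal O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title[The second-order Bayes expansion]{A short proof of the second-order
Bayes expansion for maps between riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A point $\theta$ of a compact submanifold of a euclidean space is drawn from
a smooth positive prior and observed in gaussian noise of size $\epsilon$.
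Its image $\gamma(\theta)$ in a riemannian manifold is to be estimated.
Butler and Levit expanded the Bayes estimator to order $\epsilon^2$ and its
risk to order $\epsilon^4$. We obtain both expansions from the divergence
theorem for the posterior density. The risk is read off from the identity
behind the van Trees inequality, whose three terms yield the three terms of
the Butler--Levit formula. No third derivative is computed, and no
regularity of the estimator is assumed. The remainder originally stated for
the estimator is too small; it is replaced by a sharp one.
\end{abstract}

\maketitle

\section{Introduction}

When the noise is small, a state that is constrained to a submanifold is
estimated well by the point of the submanifold nearest to the observation.
The curvature and the prior are felt only at the next order. Butler and
Levit \cite[Theorem 4.1]{BL} determined their effect, in the course of
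constructing second-order minimax estimators, and worked out examples in
\cite{BL2}. The aim of this paper is a simpler proof of their theorem.

The method has two classical sources. One is the van Trees inequality
\cite{vT,GL}, which was carried over to manifolds by Jupp \cite{Jupp}; the
curvature correction that we use appears in the intrinsic bounds of Smith
\cite{Smith} and of Bouchard, Renaux, Ginolhac and Breloy \cite{BRGB}. The
other is the expansion of posterior means by repeated use of Stein's
identity, due to Woodroofe \cite{Wood}; see also \cite{Weng}. More recently,
posterior Fr\'echet means have been expanded by Jaffe, Santoro and Sen
\cite{JSS}, for intrinsic noise, and by Yano \cite{Yano}, for bias
reduction. Like \cite{JSS}, we work from the first-order condition for a
Fr\'echet mean. Expansions of euclidean posterior means near a submanifold
are found in \cite{Rawal,RO}. We know of no proof of the risk formula below
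other than that of \cite{BL}.

The setting is as follows. Let $\iota:\Theta\to\E$ be the inclusion of a
submanifold in a euclidean space, and let $\gamma:\Theta\to\Lambda$ be a
smooth map to a riemannian manifold with distance function $\dist$. Let
$\theta$ have the smooth density $\lambda>0$ with respect to the riemannian
volume $\dd\theta$, and let
\[
X=\theta+\epsilon z,
\]
where $z$ is a standard gaussian vector of $\E$ independent of $\theta$. A
measurable map $g:\E\to\Lambda$ has the \emph{Bayesian risk}
\[
R_\epsilon(g;\lambda)=\Ex\,\dist(g(X),\gamma(\theta))^2,
\]
and any minimizer $\gb$ of this risk is called a \emph{Bayes estimator}.

Choose $\rho>0$ so that $(\theta,\nu)\mapsto\theta+\nu$ is a diffeomorphism
from the normal vectors of length less than $\rho$ onto the open
$\rho$-neighbourhood $N$ of $\Theta$. Let $\pi:N\to\Theta$ be the projection
$\theta+\nu\mapsto\theta$. Fix any $r\in(0,\rho)$, let $N_r$ be the closed
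$r$-neighbourhood of $\Theta$, and write
\[
\hat\theta=\pi(x),\qquad \Gamma=\gamma\circ\pi,\qquad
\tau_\lambda=\tau(\gamma)+\dd\gamma(\nabla\log\lambda).
\]
Here the tension field $\tau(\gamma)$ is the trace of the hessian
$\nabla\dd\gamma$. Tensors carry their Hilbert--Schmidt norms.

\subsection{Results}
Theorem \ref{thm:main} has two parts. The first says that
$\gb(x)=\exp_{\Gamma(x)}(\epsilon^2g_2(x)+O(\epsilon^4))$ uniformly on
$N_r$, where $g_2$ is an explicit smooth field that equals
$\frac12\tau(\gamma)+\dd\gamma(\nabla\log\lambda)$ on $\Theta$. The second
is the Butler--Levit formula, exactly as they state it: up to
$O(\epsilon^6)$, the risk of $\gb$ is the prior mean of
\[
\epsilon^2|\dd\gamma|^2+\epsilon^4\Bigl\{\tfrac12|\nabla\dd\Gamma|^2
-|\tau_\lambda|^2-\tfrac23\langle\dd\Gamma,\Ric_{\dd\Gamma}\rangle\Bigr\}.
\]

The first part includes a correction. In \cite{BL} it is stated with
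$g_2(\hat\theta)$ in place of $g_2(x)$ and with remainder $O(r\epsilon^4)$;
the restatement in \cite[Theorem 1.1]{BL2} has $O(\epsilon^4)$. In that form
it fails for the identity map of a circle (section \ref{sec:ex}). With
$g_2(\hat\theta)$, the true remainder is
$O(\epsilon^2|x-\hat\theta|+\epsilon^4)$, and neither term can be dropped.

\subsection{Note to Reader}
The proof in \cite{BL} starts from a smooth expansion of the Bayes
estimator, whose existence is sketched with reference to earlier work. It
expands this unknown map to third order, converts the gaussian average of
the third derivative by a Weitzenb\"ock formula, and integrates by parts. It
then minimizes in turn over the value, the differential and the hessian of
the leading term, and over the correction term.

Here the integration by parts comes first, and it is done in $\theta$ with
the observation held fixed. The estimator is then a constant, so it is never
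differentiated. What results is an exact identity (Lemma \ref{lem:vt}), in
which third-order terms contribute nothing below $\epsilon^6$. Thus the
Weitzenb\"ock formula and the successive minimizations disappear, and the
same integration by parts proves that the expansion of the estimator exists.
We keep from \cite{BL} the use of Maclaurin series in normal coordinates,
the cancellation of terms odd in $z$, and the elementary Lemma
\ref{lem:trace}, which is proved again.

Section \ref{sec:prelim} records three standard formulas. Section
\ref{sec:est} expands the estimator, section \ref{sec:risk} expands the
risk, and section \ref{sec:ex} treats the circle.

As in \cite{BL}, the manifolds $\Theta$ and $\Lambda$ are smooth, compact,
connected and without boundary. The parameter $\epsilon$ is small, and the
constants in $O(\cdot)$ depend only on $\Theta\subset\E$, $\Lambda$,
$\gamma$, $\lambda$ and $r$.

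\section{Geometric Formulas}\label{sec:prelim}

Let $e_i$ denote a local orthonormal frame of $\Theta$, let
$u_i=\dd\gamma(e_i)$, and let $P_\theta$ be the orthogonal projection of
$\E$ onto $T_\theta\Theta$.

\subsection{Maclaurin series}
Fix $\delta>0$ less than the injectivity radius of $\Lambda$. Multiplying
$\exp_p^{-1}q$ by a cutoff gives a vector $\Log_pq\in T_p\Lambda$ that is
smooth in $(p,q)\in\Lambda\times\Lambda$ and equals $\exp_p^{-1}q$ when
$\dist(p,q)\le\delta$. Christoffel symbols vanish at the centre of normal
coordinates, so for $x\in N_r$ and small $h\in\E$,
\begin{equation}\label{eq:mac}
\Log_{\Gamma(x)}\Gamma(x+h)=\dd_x\Gamma(h)+\tfrac12\nabla\dd_x\Gamma(h,h)
+O(|h|^3).
\end{equation}

\begin{lemma}\label{lem:trace}
At a point $\theta\in\Theta$, one has $\dd\Gamma=\dd\gamma\circ P_\theta$
and
\[
\operatorname{Tr}\nabla\dd\Gamma=\sum_i\nabla\dd\Gamma(e_i,e_i)
=\tau(\gamma).
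\]
\end{lemma}

\begin{proof}
The map $\Gamma$ is constant on normal segments, so $\dd\Gamma(\nu)$ and
$\nabla\dd\Gamma(\nu,\nu)$ vanish for normal $\nu$. Since
$\gamma=\Gamma\circ\iota$ and the second fundamental form $\nabla\dd\iota$
is normal, the chain rule gives $\dd\gamma(e_i)=\dd\Gamma(e_i)$ and
$\nabla\dd\gamma(e_i,e_i)=\nabla\dd\Gamma(e_i,e_i)$.
\end{proof}

\subsection{The Ricci term}
Let $\Rm_{u,v}=[\nabla_u,\nabla_v]-\nabla_{[u,v]}$ be the curvature of
$\Lambda$. Because $\E$ is flat, the tensor $\Ric_{\dd\Gamma}$ of \cite{BL}
is given along $\Theta$ by $v\mapsto\sum_j\Rm_{\dd\Gamma(v),u_j}u_j$. Thus
\begin{equation}\label{eq:ric}
\langle\dd\Gamma,\Ric_{\dd\Gamma}\rangle=\sum_jK(u_j),\qquad\text{where }
K(w)=\sum_i\langle\Rm_{u_i,w}w,u_i\rangle .
\end{equation}
For fixed $y\in\Lambda$, regard $W=\Log_{\gamma(\theta)}y$ as a section of
$\gamma^*T\Lambda$ and put
\[
H(\theta,y)=-\sum_i\langle\nabla_{e_i}W,u_i\rangle .
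\]
This is a smooth function on $\Theta\times\Lambda$. The next lemma is the
familiar expansion of the hessian of the squared distance.

\begin{lemma}\label{lem:H}
There is a cubic form $C$ on $T_{\gamma(\theta)}\Lambda$, smooth in
$\theta$, such that
\[
H(\theta,y)=|\dd\gamma|^2-\tfrac13K(W)+C(W)+O(|W|^4)
\qquad\text{if }\dist(\gamma(\theta),y)<\delta .
\]
\end{lemma}

\begin{proof}
Moving $\theta$ in the direction $e_i$ varies the geodesic
$c(t)=\exp_{\gamma(\theta)}(tW)$ by a uniformly bounded Jacobi field $J$,
with $J(0)=u_i$, $J'(0)=\nabla_{e_i}W$ and $J(1)=0$. In a parallel frame,
$J''=-\Rm_{J,\dot c}\dot c=O(|W|^2)$, so $J(t)=(1-t)u_i+O(|W|^2)$. Taylor's
formula for $J(1)$ gives
\[
-\nabla_{e_i}W=u_i+\int_0^1(1-t)J''(t)\,\dd t
=u_i-\tfrac13\Rm_{u_i,W}W+O(|W|^3).
\]
Pair with $u_i$ and sum. Since $H$ is smooth in $(\theta,W)$, the remainder
is a cubic form plus $O(|W|^4)$.
\end{proof}

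\subsection{Integration by parts}
Let $\Ex_x$ denote the posterior mean given $X=x$. It is the mean for the
probability density on $\Theta$ proportional to
$p_x(\theta)=\lambda(\theta)e^{-|x-\theta|^2/2\epsilon^2}$. For a vector
field $V$ on $\Theta$, write
$\dv_\lambda V=\dv V+\langle V,\nabla\log\lambda\rangle$. Stein's identity
takes the following form.

\begin{lemma}\label{lem:ibp}
For every $x\in\E$ and every smooth vector field $V$ on $\Theta$,
\[
\Ex_x\langle V,\theta-x\rangle=\epsilon^2\,\Ex_x\dv_\lambda V .
\]
\end{lemma}

\begin{proof}
The function
$\dv(p_xV)=p_x\,(\dv_\lambda V-\epsilon^{-2}\langle V,\theta-x\rangle)$ has
integral zero.
\end{proof}

\section{The Bayes Estimator}\label{sec:est}

The posterior loss $\Ex_x\dist(y,\gamma(\theta))^2$ is continuous in $(x,y)$
and $\Lambda$ is compact, so a minimizing $y$ can be chosen measurably in
$x$ \cite{BP}. By Fubini's theorem, the Bayes estimators are the measurable
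maps that minimize the posterior loss for almost every $x$. We take $\gb(x)$
to be a minimizer for every $x$. This alters a Bayes estimator only on a
null set, and does not alter a continuous one. What follows holds for every
choice of minimizers.

For a smooth map $F$ from $N$ to a riemannian manifold, define
\begin{equation}\label{eq:D}
\begin{gathered}
D_xF=\tfrac12\sum_{i,j}a_{ij}\,\nabla\dd_xF(e_i,e_j)
+\dd_xF(\nabla\log\lambda),\\
a_{ij}=\delta_{ij}-\langle x-\hat\theta,\nabla\dd\iota(e_i,e_j)\rangle ,
\end{gathered}
\end{equation}
where $e_i$, $\nabla\dd\iota$ and $\nabla\log\lambda$ are taken at
$\hat\theta$. This is independent of the frame and smooth in $x$. Put
$g_2(x)=D_x\Gamma$. By Lemma \ref{lem:trace},
\begin{equation}\label{eq:g2}
g_2=\tfrac12\tau(\gamma)+\dd\gamma(\nabla\log\lambda)
=\tau_\lambda-\tfrac12\tau(\gamma)\qquad\text{on }\Theta .
\end{equation}

\begin{lemma}\label{lem:post}
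For $x\in N_r$ and every smooth function $f$ on $\Theta$,
\[
\Ex_xf=f(\hat\theta)+\epsilon^2D_x(f\circ\pi)+O(\epsilon^4\|f\|_{C^4}).
\]
\end{lemma}

\begin{proof}
Fix $r<r_0<r_1<\rho$ and a smooth function $\chi$ on $\E$ that equals $1$ on
the ball $|h|\le r_1$ and has compact support in $|h|<\rho$. The set
$\{\theta:|x-\theta|\le r_0\}$ contains the ball of radius $r_0-r$ about
$\hat\theta$ in $\Theta$, so its prior mass is bounded below. Hence
$\chi(x-\theta)=1$ outside a set of posterior probability
$O(e^{-(r_1^2-r_0^2)/2\epsilon^2})$.

Let $F=f\circ\pi$ and $w=P_\theta(x-\theta)$. If $|x-\theta|<\rho$, the
segment from $x$ to $x-w$ stays within $|x-\theta|$ of $\theta$, so it lies
in $N$. Moreover $\pi(x-w)=\theta$, because $x-w-\theta$ is normal at
$\theta$. Therefore
\[
f(\theta)-f(\hat\theta)=F(x-w)-F(x)=\langle P_\theta Z,\theta-x\rangle,
\qquad Z=\int_0^1\nabla F(x-tw)\,\dd t .
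\]
Apply Lemma \ref{lem:ibp} to $V=\chi(x-\theta)P_\theta Z$ and write
$Af=\dv_\lambda V$. The result is
\[
\Ex_xf=f(\hat\theta)+\epsilon^2\,\Ex_xAf+O(\epsilon^4\|f\|_{C^0}).
\]
The formula for $V$ shows that $\|Af\|_{C^k}=O(\|f\|_{C^{k+2}})$ for
$k=0,2$, uniformly in $x$. So the same equation, with $Af$ in place of $f$,
gives $\Ex_xAf=Af(\hat\theta)+O(\epsilon^2\|f\|_{C^4})$.

It remains to check that $Af(\hat\theta)=D_xF$. Choose the frame with
$\nabla e_j=0$ at $\hat\theta$, so that the euclidean derivative
$\partial_{e_i}e_j$ is the normal vector $\nabla\dd\iota(e_i,e_j)$ there. At
$\hat\theta$, the field $w=\sum_j\langle x-\theta,e_j\rangle e_j$ satisfies
$w=0$ and $\partial_{e_i}w=-\sum_ja_{ij}e_j$. Also
$Z(\hat\theta)=\nabla F(x)$ lies in $T_{\hat\theta}\Theta$, because $F$ is
constant on the fibres of $\pi$. Hence $V(\hat\theta)=\nabla F(x)$ and
\[
\dv V(\hat\theta)=\sum_i\partial_{e_i}\langle Z,e_i\rangle
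=\sum_i\langle\partial_{e_i}Z,e_i\rangle
=\tfrac12\sum_{i,j}a_{ij}\nabla\dd_xF(e_i,e_j).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:est}
Uniformly for $x\in N_r$,
\[
\gb(x)=\exp_{\Gamma(x)}\bigl(\epsilon^2g_2(x)+O(\epsilon^4)\bigr).
\]
\end{proposition}

\begin{proof}
Let $y=\gb(x)$ and $q=\Gamma(x)$. Since
$\dist(q,\gamma(\theta))=O(|\theta-\hat\theta|)$, Lemma \ref{lem:post} with
$f=|\theta-\hat\theta|^4$ gives $\Ex_x\dist(q,\gamma)^4=O(\epsilon^4)$. By
the minimality of $y$,
\[
\dist(y,q)^2\le2\Ex_x\dist(y,\gamma)^2+2\Ex_x\dist(q,\gamma)^2
\le4\Ex_x\dist(q,\gamma)^2=O(\epsilon^2).
\]
By Markov's inequality, the set $B$ where
$\dist(y,\gamma(\theta))\ge\delta$ therefore has posterior probability
$O(\epsilon^4)$.

The functions $\dist(\cdot,\gamma(\theta))^2$ are uniformly Lipschitz. For
$\theta\notin B$ they are smooth near $y$, with gradient
$-2\Log_y\gamma(\theta)$ at $y$. Moving $y$ in a unit direction $v$ cannot
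decrease the posterior loss, so
$0\le-2\langle v,\Ex_x\Log_y\gamma\rangle+O(\epsilon^4)$ for all $v$. That
is, $\Ex_x\Log_y\gamma=O(\epsilon^4)$. Lemma \ref{lem:post}, applied to the
components of $\Log_y\circ\gamma$, turns this into
\begin{equation}\label{eq:foc}
\Log_yq+\epsilon^2D_x(\Log_y\circ\Gamma)=O(\epsilon^4).
\end{equation}
In particular $\dist(y,q)=O(\epsilon^2)$. The vector field
$p\mapsto D_x(\Log_p\circ\Gamma)$ on $\Lambda$ is smooth in $(x,p)$, and by
\eqref{eq:mac} its value at $p=q$ is $g_2(x)$. Parallel transport of
\eqref{eq:foc} along the short geodesic from $y$ to $q$ now gives
$-\Log_qy+\epsilon^2g_2(x)=O(\epsilon^4)$.
\end{proof}

\section{The Bayesian Risk}\label{sec:risk}

Given a measurable map $g:\E\to\Lambda$, consider the random variables
\[
W=\Log_{\gamma(\theta)}g(X),\qquad H=H(\theta,g(X)),\qquad
S=\epsilon\,\dd_\theta\Gamma(z)+\epsilon^2\tau_\lambda(\theta).
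\]
The vector $W$ is the error of the estimator, and $S$ plays the part of the
score. Discarding the last term of the next identity gives an inequality of
van Trees type. We shall evaluate that term instead.

\begin{lemma}\label{lem:vt}
$\Ex|W|^2=2\epsilon^2\,\Ex H-\Ex|S|^2+\Ex|W-S|^2$.
\end{lemma}

\begin{proof}
Fix $X=x$. The smooth vector field $V=\sum_i\langle W,u_i\rangle e_i$ on
$\Theta$ satisfies
\[
\langle V,\theta-x\rangle=-\langle W,\dd_\theta\Gamma(x-\theta)\rangle,
\qquad \dv_\lambda V=-H+\langle W,\tau_\lambda\rangle .
\]
So Lemma \ref{lem:ibp} says that
$\Ex_x\langle W,S\rangle=\epsilon^2\Ex_xH$. Average over $x$ and expand
$|W-S|^2$.
\end{proof}

We can now prove the theorem of Butler and Levit, with the remainder in its
first part corrected.

\begin{theorem}\label{thm:main}
Let $\gb$ be a Bayes estimator for the smooth prior $\lambda>0$, and let
$g_2(x)=D_x\Gamma$ be given by \eqref{eq:D}.
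\begin{enumerate}
\item Uniformly for $x\in N_r$, with $\hat\theta=\pi(x)$,
\begin{align*}
\gb(x)&=\exp_{\gamma(\hat\theta)}\bigl(\epsilon^2g_2(x)+O(\epsilon^4)\bigr)\\
&=\exp_{\gamma(\hat\theta)}\Bigl(\epsilon^2\bigl(\tfrac12\tau(\gamma)
+\dd\gamma(\nabla\log\lambda)\bigr)_{\hat\theta}
+O(\epsilon^2|x-\hat\theta|+\epsilon^4)\Bigr).
\end{align*}
\item The risk is
$R_\epsilon(\gb;\lambda)=\epsilon^2A_2+\epsilon^4A_4+O(\epsilon^6)$, where
$A_2=\int\lambda\,|\dd\gamma|^2\,\dd\theta$ and
\[
A_4=\int\lambda\,\Bigl\{\tfrac12|\nabla\dd\Gamma|^2
-|\tau(\gamma)+\dd\gamma(\nabla\log\lambda)|^2
-\tfrac23\langle\dd\Gamma,\Ric_{\dd\Gamma}\rangle\Bigr\}\,\dd\theta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Combine Proposition \ref{prop:est} with \eqref{eq:g2} and the bound
$g_2(x)-g_2(\hat\theta)=O(|x-\hat\theta|)$.

(2) Take $g=\gb$ in Lemma \ref{lem:vt}. Write $\OO_k$ for a quantity bounded
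by $\epsilon^k$ times a fixed polynomial in $|z|$; its mean is
$O(\epsilon^k)$. Write ``$\odd$'' for an odd polynomial in $z$ whose
coefficients are bounded functions of $\theta$; its mean given $\theta$ is
zero.

By (1), there is a constant $\eta\in(0,r)$ such that
$\dist(\gamma(\theta),\gb(X))<\delta$ whenever $\epsilon|z|\le\eta$. Where
$\epsilon|z|>\eta$, we have $1\le(\epsilon|z|/\eta)^k$, so every $\OO_0$ is
an $\OO_k$. All terms in the expansions below are $\OO_0$, so it is enough
to verify them for $\epsilon|z|\le\eta$. For instance,
$\dist(\gamma(\theta),\gb(X))^2=|W|^2+\OO_6$, whence
\begin{equation}\label{eq:RW}
R_\epsilon(\gb;\lambda)=\Ex|W|^2+O(\epsilon^6).
\end{equation}

By (1) again, $W=\Phi(\epsilon z,\epsilon^2)+O(\epsilon^4)$, where
\[
\Phi(h,t)=\Log_{\gamma(\theta)}\exp_{\Gamma(\theta+h)}
\bigl(t\,g_2(\theta+h)\bigr)
\]
is smooth in $(\theta,h,t)$. Taylor's theorem and \eqref{eq:mac} give
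\[
\Phi(h,t)=\dd\Gamma(h)+\tfrac12\nabla\dd\Gamma(h,h)+t\,g_2
+c_3(h)+t\,c_1(h)+O(|h|^4+t^2).
\]
Here all coefficients are taken at $\theta$, and $c_k$ is a form of degree
$k$ that we do not need to know. Hence
\[
W=\epsilon\,\dd\Gamma(z)
+\epsilon^2\bigl(\tfrac12\nabla\dd\Gamma(z,z)+g_2\bigr)
+\epsilon^3\,\odd+\OO_4 .
\]
By Lemma \ref{lem:H} and \eqref{eq:g2}, respectively,
\begin{align*}
H&=|\dd\gamma|^2-\tfrac13\epsilon^2K(\dd\Gamma(z))+\epsilon^3\,\odd+\OO_4,\\
|W-S|^2&=\tfrac14\epsilon^4\,|\nabla\dd\Gamma(z,z)-\tau(\gamma)|^2
+\epsilon^5\,\odd+\OO_6 .
\end{align*}

For a symmetric bilinear form $Q$ on $\E$, the variable $Q(z,z)$ has mean
$\operatorname{Tr}Q$ and variance $2|Q|^2$, as one sees by diagonalizing
$Q$. Apply this to $K(\dd\Gamma(z))$, to $|\dd\Gamma(z)|^2$ and to each
component of $\nabla\dd\Gamma(z,z)$. With Lemma \ref{lem:trace} and
\eqref{eq:ric}, the three terms of Lemma \ref{lem:vt} become
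\begin{align*}
2\epsilon^2\,\Ex H&=2\epsilon^2A_2
-\tfrac23\epsilon^4\,\Ex\langle\dd\Gamma,\Ric_{\dd\Gamma}\rangle
+O(\epsilon^6),\\
-\Ex|S|^2&=-\epsilon^2A_2-\epsilon^4\,\Ex|\tau_\lambda|^2,\\
\Ex|W-S|^2&=\tfrac12\epsilon^4\,\Ex|\nabla\dd\Gamma|^2+O(\epsilon^6).
\end{align*}
Add these and use \eqref{eq:RW}.
\end{proof}

\medskip
\noindent{\bf Remark.} The examples of \cite{BL} include $\gamma=\iota$,
whose target is not compact. The proof above covers every complete connected
$\Lambda$. Indeed, a minimizer of the posterior loss lies within distance
$\operatorname{diam}\gamma(\Theta)$ of $\gamma(\Theta)$, and one chooses
$\delta$, $\Log$ and all constants on a compact neighbourhood of the set of
such points.

\section{An Application to the Circle}\label{sec:ex}

This example shows that the remainder in Theorem \ref{thm:main}(1) is sharp.
Let $\Theta=\Lambda$ be the unit circle in $\mathbf R^2$, let $\gamma$ be
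the identity, and let $\lambda$ be proportional to
$e^{\langle b,\theta\rangle}$ with $b=(1,1)$. Take $x=(t,0)$ with $t$ near
$1$. Then $\hat\theta=(1,0)$, and at this point
$\frac12\tau(\gamma)+\dd\gamma(\nabla\log\lambda)$ is the unit tangent
vector $e=(0,1)$.

\begin{proposition}
In this example $\gb(x)=\exp_{\hat\theta}(\alpha e)$, where
\[
\alpha=\arctan\frac{\epsilon^2}{t+\epsilon^2}
=\epsilon^2+\frac{1-t}{t}\,\epsilon^2-\frac{\epsilon^4}{t^2}+O(\epsilon^6).
\]
\end{proposition}

\begin{proof}
The posterior density $p$ is proportional to
$\exp\langle b+x/\epsilon^2,\theta\rangle$. It is thus a strictly decreasing
function of the distance from the point
$m=(x+\epsilon^2b)/|x+\epsilon^2b|$, whose polar angle is $\alpha$. For
$y\ne m$, let $\sigma$ be the reflection of the circle that exchanges $y$
and $m$. The posterior loss at $y$ exceeds that at $m$ by
\[
\tfrac12\int\bigl(\dist(y,\theta)^2-\dist(m,\theta)^2\bigr)
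\bigl(p(\theta)-p(\sigma\theta)\bigr)\,\dd\theta .
\]
This is positive, since the two factors have the same sign and are nonzero
almost everywhere.
\end{proof}

\medskip
\noindent{\bf Remark.} The statement in \cite{BL} would give
$\alpha=\epsilon^2+O(r\epsilon^4)$, which fails for every fixed $t\ne1$. The
proof there writes $x=\hat\theta+\epsilon z$ and reaches a remainder of
order $\epsilon^3$ for bounded $z$, in agreement with Theorem
\ref{thm:main}(1). It then removes this remainder by evenness in $\epsilon$.
That step is not available, because at fixed $x$ the vector $z$ changes sign
with $\epsilon$. The omitted term is odd in $z$, and the risk formula is
unaffected.

\end{document}
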